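\documentclass[twocolumn]{autart}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W_1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{frontmatter}
\runtitle{Limits of HO-MF-CBFs under Indirect Actuation}

\title{Limits of Higher-Order Mean-Field Control Barrier Functions under Indirect Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Higher-order mean-field control barrier functions (HO-MF-CBFs) bound the overlap of a population with dangerous regions by acting on another population at graph distance $d$. We ask whether the states they certify can be kept safe at all, in the repulsive-interaction model of Tomaselli and di Bernardo with weak diffusion and no control bounds. For $d\ge2$ the answer is negative at every nontrivial threshold, provided that the protected population exerts no force and the overlap potential has nondegenerate extrema. We construct smooth positive densities that are certified by every choice of gains, yet become unsafe under every control. On chains with a light actuated population, no test on the safety functional and its first $d$ derivatives separates such states from safe equilibria. For $d=1$ we find an explicit critical threshold that does not depend on the leader mass. Above it, suitable gains give a filter that is feasible for all time. Below it, no gains work, provided that the kernel is weakly regularized, its range is at most half the period, and the potential has a critical point with positive Laplacian.
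\end{abstract}

\end{frontmatter}

\section{Introduction}
In leader-follower density control, a large population is steered through the forces exerted on it by a controlled one \citep{maffettone}. Control barrier functions (CBFs) add safety requirements to such designs by imposing a differential inequality on a safety function \citep{ames,xiao}. Their mean-field versions were introduced by \citet{fung}, extended to diffusing agents by \citet{stochastic}, and extended to higher relative degree by \citet{nurbekyan} and \citet{source}.

The last work treats populations that are not directly actuated. It shows that, at graph distance $d$, the control enters the $(d+1)$-th derivative of the safety functional $\cH$ affinely. The barrier inequality can then be met at a given instant whenever one control coefficient is nonzero. If the initial state passes a test on $\cH,\dots,\cH^{(d)}$, and some control meets the inequality for all time, safety follows. Whether such a control exists is left open there, and \citet{nurbekyan} list global feasibility as future work.

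The gap between a candidate barrier and a valid one is well known in finite dimensions \citep{kim}. Minimum-norm filters can be unbounded \citep{alyaseen}, and the high-order filter for a double integrator confined to an interval can escape in finite time \citep{ong}. In that example another controller is safe, and the barrier can be repaired by rectification \citep{ong}. Truncation is a remedy when the singular states stay away from the safety boundary \citep{tan}. For measure-valued dynamics, viability has been characterized by general tangency conditions \citep{averboukh,bonnet}. To our knowledge, no earlier result determines at which thresholds a mean-field barrier is valid under indirect actuation.

We study an obstruction that concerns all controllers at once. A \emph{trap} is a state with smooth positive densities at which $\cH>0$ and $\dot\cH=\dots=\cH^{(d)}=0$, but from which every control leads to $\cH<0$. Every choice of gains certifies a trap. The underlying reason is specific to densities. A population can be split between critical points of the overlap potential, where it cannot be influenced to first order, and the proportions can be chosen to reach any overlap. Singular measures therefore lie on the boundary of \emph{every} nontrivial safe set.

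Our contributions concern the kernel and the overlap functional of \citet{source}, for sufficiently small diffusion.
First, we show that traps exist at every nontrivial threshold when $d\ge2$ (Theorem~\ref{thm:deep}). This holds for all coupling strengths and all graphs in which the protected population exerts no force, if the potential has nondegenerate extrema.
Second, on chains with $d\ge2$ and a light actuated population, we show that traps and safe equilibria coexist over almost the whole range of overlaps (Theorem~\ref{thm:twins}).
Third, for $d=1$ we determine the exact threshold below which traps appear (Theorem~\ref{thm:threshold}). The negative half assumes a weakly regularized kernel of range at most half the period, and a critical point with positive Laplacian.
Finally, we evaluate or bound this threshold in two examples.
These results do not contradict the conditional guarantees of \citet{source}. They show when the condition cannot be removed.

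\section{Mathematical preliminaries}
Let $\Omega=[-\Lambda,\Lambda]^2$ be the flat torus, $\cP$ the set of its probability measures, $\lambda\in\cP$ the uniform measure, and $\cW$ the 1-Wasserstein distance. We identify measures with their densities when these exist, and write $\langle\varphi,p\rangle=\int\varphi\dd p$. Convolutions are periodic, and $\hat f(\xi)=\int_\Omega f(x)e^{-i\xi\cdot x}\dd x$ for $\xi\in(\pi/\Lambda)\mathbb Z^2$. Displacements are measured after lifting paths to $\mathbb R^2$. The value of a constant $C$ may change from line to line.

\emph{Barrier conditions.}
\emph{Gains} are strictly increasing, locally Lipschitz functions $\alpha_k:\mathbb R\to\mathbb R$, $k=0,\dots,d$, with $\alpha_k(0)=0$ and $\alpha_k\in C^{d-k}$. Set $\psi_0=\cH$ and $\psi_k=\dot\psi_{k-1}+\alpha_{k-1}(\psi_{k-1})$. A state is \emph{certified} if $\psi_0,\dots,\psi_d\ge0$. From such a state, $\cH$ remains nonnegative for as long as
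\begin{equation}
\dot\psi_d+\alpha_d(\psi_d)\ge0
\label{eq:barrier}
\end{equation}
holds \citep{xiao,source}.

\section{Mathematical modeling and problem statement}
Consider finitely many populations $p_j\in\cP$, $j\in\cV$, each normalized to unit mass. Population $a$ (the leaders) is actuated and population $s\ne a$ is to be protected. They evolve according to
\begin{subequations}\label{eq:model}
\begin{align}
\partial_tp_a&=-\nabla\cdot(p_au),\label{eq:leader}\\
\partial_tp_j&=D\Delta p_j-\nabla\cdot\Big(p_j\sum_iA_{ji}\,g*p_i\Big),\quad j\ne a,\label{eq:others}
\end{align}
\end{subequations}
where $D\ge0$ and the weights $A_{ji}\ge0$ include the masses. The interaction graph has an edge $i\to j$ when $A_{ji}>0$. We assume throughout that $s$ exerts no force, that is, $A_{js}=0$ for all $j$. The \emph{layer} $\cV_k$ consists of the nodes whose directed distance to $s$ is $k$, and $d$ is defined by $a\in\cV_d$. A \emph{chain} is the graph $a=0\to1\to\dots\to d=s$, with weights $A_{j,j-1}=M_{j-1}>0$. The leader-follower model is the chain with $d=1$.

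The kernel is that of \citet{source}, namely $g=-\nabla W$ with
\[
W(x)=L_r\sum_{n\in\mathbb Z^2}\exp\Big(-\frac{\sqrt{|x+2\Lambda n|^2+\eta^2}}{L_r}\Big),
\]
where $L_r>0$ and $\eta\in(0,1]$. The \emph{overlap potential} $V$ is the convolution of the obstacle density $\rho_O$ with the periodization of $e^{-|x|^2/(2\sigma^2)}$. It is real analytic, and we assume that it is not constant. The overlap and the safety functional are
\[
R=\langle V,p_s\rangle,\qquad\cH=\varepsilon-R .
\]
A threshold $\varepsilon$ is \emph{nontrivial} if $\min V<\varepsilon<\max V$. No safety constraint is imposed on the other populations.

\subsection{Problem statement}
A state $p=(p_j)$ is \emph{regular} if all its densities are smooth and positive. A control is \emph{admissible} if it is measurable and, on each bounded time interval, bounded and uniformly Lipschitz in space. No bound is prescribed in advance.

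\begin{defn}[Sound gains]
Gains are sound if, from every certified regular state, some admissible control keeps $\cH\ge0$ for all time.
\end{defn}

Our negative results allow the leaders to do much more. A \emph{leader path} is any measurable map $t\mapsto p_a(t)\in\cP$, used in place of \eqref{eq:leader}. Thus the leaders may concentrate and jump. Let $\underline R(T)$ be the infimum of $R(T)$ over all leader paths.

\begin{defn}[Trap]
A state is at rest if $\dot\cH=\dots=\cH^{(d)}=0$ there. A trap is a regular state at rest with $R(0)<\varepsilon<\underline R(T)$ for some $T>0$.
\end{defn}

Each $\psi_{k-1}$, $k\le d$, is a $C^1$ function of $\cH,\dots,\cH^{(k-1)}$. At a trap we therefore have $\dot\psi_{k-1}=0$ and
\[
\psi_k=\alpha_{k-1}\circ\dots\circ\alpha_0(\cH)>0,\qquad k=1,\dots,d .
\]
Hence \emph{if a trap exists, no gains are sound}. Adapting the gains online cannot help, since all controls fail.

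\subsection{Basic properties of the model}

\begin{lem}[Interaction kernel]\label{lem:kernel}
(a) $\hat W(\xi)>0$ for all $\xi$.
(b) There is $c_\star>0$, independent of $\eta$, and a smooth positive density $p^\star$ with $g*p^\star=-c_\star\nabla V$.
(c) If $L_r\le\Lambda$, then $|g(x)|\le1-|x|/(30\Lambda)$ for $x\in[-\Lambda,\Lambda]^2$.
\end{lem}
\begin{pf}
Let $\Gamma_t$ be the heat kernel on $\mathbb R$ and $\Theta_t$ its $2\Lambda$-periodization. The classical subordination formula gives
\[
W(x)=\int_0^\infty\Theta_t(x_1)\Theta_t(x_2)\,N(t)\dd t,
\]
with $N(t)=4\sqrt{\pi t}\exp(-t/L_r^2-\eta^2/(4t))$. Thus $\hat W(\xi)=\int e^{-t|\xi|^2}N(t)\dd t\ge c\,e^{-\sigma^2|\xi|^2/4}$, with $c>0$ independent of $\eta$. This proves (a).

Since $|\hat V(\xi)|\le Ce^{-\sigma^2|\xi|^2/2}$, the zero-mean function $f$ with $\hat f=\hat V/\hat W$ for $\xi\ne0$ is smooth and bounded uniformly in $\eta$. For small $c_\star$, the density $p^\star=\lambda+c_\star f$ satisfies (b).

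For (c), we first claim that $0\le-\Theta_t'\le-\Gamma_t'$ on $[0,\Lambda]$. The first inequality is the unimodality of the heat kernel on the circle. The second follows from the maximum principle: $\Theta_t'-\Gamma_t'$ solves the heat equation, vanishes at $t=0$ and at $x=0$, and is positive at $x=\Lambda$.

By symmetry, assume $x_1,x_2\ge0$ and $r=|x|>0$. Put $\varrho_n^2=x_1^2+(x_2+2\Lambda n)^2+\eta^2$. The claim yields
\begin{align*}
0\le g_1(x)&\le x_1\sum_{n\in\mathbb Z}\frac{e^{-\varrho_n/L_r}}{\varrho_n}\\
&\le x_1\Big(\frac{e^{-r/\Lambda}}{r}+\sum_{n\ge1}\frac{e^{-n}}{n\Lambda}\Big),
\end{align*}
and likewise for $g_2$. The last series is less than $1/(2\Lambda)$, so $|g(x)|\le e^{-r/\Lambda}+r/(2\Lambda)$. This convex function of $r$ is at most $1-r/(30\Lambda)$ at $r=0$ and at $r=\sqrt2\Lambda$, hence in between. \qed
\end{pf}

For $q\in\cP$ and smooth $\varphi$, define
\[
(\cT_q\varphi)(y)=\int_\Omega\nabla\varphi(x)\cdot g(x-y)\dd q(x).
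\]

\begin{lem}[Transfer operator]\label{lem:transfer}
The function $\cT_q\varphi$ has zero mean. It is nonconstant unless $\nabla\varphi=0$ on the support of $q$.
\end{lem}
\begin{pf}
We have $\cT_q\varphi=W*\nabla\cdot(q\nabla\varphi)$, which has zero mean. If it is constant, it vanishes, and $\nabla\cdot(q\nabla\varphi)=0$ by Lemma~\ref{lem:kernel}(a). Testing with $\varphi$ gives $\langle|\nabla\varphi|^2,q\rangle=0$. \qed
\end{pf}

For any leader path and any initial measures, \eqref{eq:others} describes the laws of McKean-Vlasov diffusions with bounded Lipschitz interactions, and is well posed \citep{sznitman}. Consider two solutions $p,p'$, with diffusion coefficients $D,D'$. Coupling their initial data optimally, using the same Brownian motions, and applying Gronwall's lemma gives the standard estimate
\begin{multline}
|R(T)-R'(T)|\le C_T\Big(\sum_{j\ne a}\cW(p_j(0),p_j'(0))\\
+|\sqrt D-\sqrt{D'}|+\max_jA_{ja}\sup_t\cW(p_a(t),p_a'(t))\Big).
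\label{eq:coupling}
\end{multline}
Here $C_T$ is uniform over bounded weights. In particular, $\underline R(T)$ is continuous in the initial state and in $D$.

\section{Traps in interconnected mean-field systems}
We construct traps from point masses and then smooth them. The next three lemmas prepare this construction.

\subsection{Derivatives of the overlap}
For smooth $\varphi$ and $k\le d$, let $R_k^\varphi$ be the $k$-th time derivative of $\langle\varphi,p_s\rangle$, and let $R_k=R_k^V$. The following is an explicit form, for \eqref{eq:model}, of the propagation lemma of \citet{source}.

\begin{lem}[Triangular structure]\label{lem:structure}
Each $R_k^\varphi$ is a function of $(p,D)$ that is polynomial in $D$ and $\cW$-Lipschitz in $p$. Moreover,
\begin{equation}
R_k^\varphi=\sum_{i\in\cV_k}\langle\phi_i,p_i\rangle+J_k,
\label{eq:triangular}
\end{equation}
where $J_k$ involves only the layers $0,\dots,k-1$, $\phi_s=\varphi$, and
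\[
\phi_i=\sum_{j\in\cV_{k-1}}A_{ji}\,\cT_{p_j}\phi_j,\qquad i\in\cV_k,\quad k\ge1 .
\]
\end{lem}
\begin{pf}
For fixed smooth $\phi$ and $j\ne a$,
\[
\frac{\mathrm d}{\mathrm dt}\langle\phi,p_j\rangle=D\langle\Delta\phi,p_j\rangle+\sum_iA_{ji}\langle\cT_{p_j}\phi,p_i\rangle .
\]
By induction, $R_k^\varphi$ is a finite sum of powers of $D$ times integrals of smooth functions against products of the $p_j$. This gives the stated regularity. When \eqref{eq:triangular} is differentiated, layer $k+1$ enters only through the derivatives of the $p_i$ with $i\in\cV_k$. This gives the recursion. \qed
\end{pf}

Call a state \emph{nondegenerate} if three conditions hold: every $p_j$ with $j\ne s$ has full support; within each layer $k\le d-1$ all the $p_j$ coincide; and $\nabla V$ does not vanish identically on the support of $p_s$. At such a state, with $\varphi=V$, each $\phi_i$ is a positive multiple of a composition of transfer operators applied to $V$. By Lemma~\ref{lem:transfer}, it is nonconstant.

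\begin{rem}[Pointwise feasibility]\label{rem:feasible}
On a chain, every state with full supports is nondegenerate, and admissible controls preserve full supports. The coefficient $-p_a\nabla\phi_a$ of $u$ in $\cH^{(d+1)}$ is therefore nonzero along every admissible trajectory from a regular state. Hence \eqref{eq:barrier} can be solved for $u$ at every instant, for all gains. From a trap, nevertheless, no admissible control satisfies \eqref{eq:barrier} on all of $[0,T]$.
\end{rem}

\begin{lem}[Smoothing]\label{lem:smoothing}
Let $\bar p$ be a nondegenerate state with overlap $\bar r$. Suppose that, for $D=\bar D$, it is at rest and $\underline R(T)>r_1$. Then, for all $(D,r)$ near $(\bar D,\bar r)$ with $D\ge0$, there is a regular state at rest with $R(0)=r$ and $\underline R(T)>r_1$.
\end{lem}
\begin{pf}
Pick $j_k\in\cV_k$ for $k=0,\dots,d$. Nondegeneracy implies that, at $\bar p$,
\[
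\min\phi_{j_k}<\langle\phi_{j_k},\bar p_{j_k}\rangle<\max\phi_{j_k}.
\]
So there are smooth positive densities $q_k^+$ and $q_k^-$ that, when substituted for $\bar p_{j_k}$, strictly increase and strictly decrease $R_k$.

Let $(D^n,r^n)\to(\bar D,\bar r)$, and choose regular states $p^n\to\bar p$. We correct $p^n$ successively for $k=0,\dots,d$, with targets $R_0=r^n$ and $R_k=0$ for $k\ge1$. At step $k$ the error tends to zero, and $R_k$ is affine in $p_{j_k}$. For large $n$, mixing $p^n_{j_k}$ with $q_k^+$ or $q_k^-$, with a weight that tends to zero, removes the error exactly. By \eqref{eq:triangular}, this does not change $R_0,\dots,R_{k-1}$. The corrected states are regular, at rest, and converge to $\bar p$. By \eqref{eq:coupling}, they satisfy $\underline R(T)>r_1$ for large $n$. \qed
\end{pf}

\begin{lem}[Response on a uniform background]\label{lem:response}
Let $D=0$ and $d\ge2$. Let $f$ be a zero-mean trigonometric polynomial with $\|f\|_\infty<1$. Start layer $d-1$ from $(1+f)\lambda$, and all other populations except $a$ and $s$ from $\lambda$. Then $p_s$ is transported by a flow $X$ that does not depend on $p_s$, and
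\begin{multline}
X(t,x)=x+\frac{t^{d-1}}{(d-1)!}\,w_f(x)\\
+\frac{t^d}{d!}\big[(G*q)(x)+O(\|f\|_\infty+t)\big],
\label{eq:response}
\end{multline}
uniformly in $x$, $f$, $t\le1$ and the leader path. Here $q\in\cP$ is a time average of the leader path, $w_f$ is smooth and linear in $f$, and $G$ is a fixed smooth kernel of zero mean.

For distinct points $x_1,\dots,x_n$, the linear map $f\mapsto(w_f(x_i))_i$ is onto $\mathbb R^{2n}$. Moreover, $0$ is interior to the compact convex set
\[
\cB=\{b(q):q\in\cP\},\qquad b(q)=\big((G*q)(x_i)\big)_i .
\]
\end{lem}
\begin{pf}
The flow does not depend on $p_s$ because $s$ exerts no force. Its time derivatives are given by Lemma~\ref{lem:structure}, with $p_s$ a point mass and $\varphi$ locally equal to a coordinate function.

If all populations other than $s$ are uniform, nothing moves. Since $\langle\phi_i,\lambda\rangle=0$ for $i\ne s$, it follows that $J_k=0$ whenever the layers $1,\dots,k-1$ are uniform. In that case, for $p_s=\delta_x$ and $i\in\cV_k$,
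\[
\phi_i(y)=c_i\nabla\varphi(x)\cdot G_k(x-y),\qquad c_i>0,
\]
where $G_k=\cT_\lambda^{k-1}g$. Indeed, $\cT_\lambda$ is the even Fourier multiplier $-|\xi|^2\hat W(\xi)/|\Omega|$.

Therefore $\partial_t^kX(0,x)=0$ for $1\le k\le d-2$, and $w_f:=\partial_t^{d-1}X(0,\cdot)$ is a positive multiple of $G_{d-1}*(f\lambda)$. Velocities are bounded, so at time $t$ every $p_j$ with $j\ne a,s$ is within $O(\|f\|_\infty+t)$ of $\lambda$. The Lipschitz property gives
\[
\partial_t^dX(t,x)=(G*p_a(t))(x)+O(\|f\|_\infty+t)
\]
for almost every $t$, with $G=c_aG_d$. Taylor's formula with integral remainder yields \eqref{eq:response}.

By Lemma~\ref{lem:kernel}(a), $G_k*(f\lambda)$ ranges over the gradients of all trigonometric polynomials. Hence it takes arbitrary values at the $x_i$. If $0$ were not interior to $\cB$, some $\zeta\ne0$ would satisfy $\sum_i\zeta_i\cdot G(x_i-y)\ge0$ for all $y$. This function has zero mean, so it would vanish, contradicting the preceding fact for $k=d$. \qed
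\end{pf}

\subsection{Traps at every threshold}

\begin{thm}[Graph distance at least two]\label{thm:deep}
Consider \eqref{eq:model} with $d\ge2$. Assume that $V$ attains its minimum and its maximum at points $x^-$ and $x^+$ with nonsingular Hessians. For every nontrivial $\varepsilon$ there are $\delta,T,D_0>0$ with the following property. For each $D\in[0,D_0]$, some regular state satisfies
\[
\cH(0)>\delta,\qquad\dot\cH(0)=\dots=\cH^{(d)}(0)=0,
\]
and $\cH(T)<-\delta$ for every leader path. In particular, no gains are sound.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:smoothing}, it suffices to find, for $D=0$, a nondegenerate state at rest with $R(0)<\varepsilon<\underline R(T)$. We use the states of Lemma~\ref{lem:response}. Choose $\theta\in(0,1)$ with $\theta V(x^-)+(1-\theta)V(x^+)=\varepsilon$.

\emph{Case $d\ge3$.}
Fix $x_0$ with $h:=\nabla V(x_0)\ne0$. Choose $f$ with
\[
w_f(x^+)=w_f(x_0)=0,\qquad w_f(x^-)\ne0 .
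\]
The quantity $h\cdot\partial_t^dX(0,x_0)$ is affine in $p_a$ and equals $h\cdot(G*p_a)(x_0)+O(\|f\|_\infty)$. After scaling $f$ down, it takes both signs on measures of full support. Fix $p_a$ of full support at which it vanishes.

Along the constant leader path $p_a$, we have
\[
V(X(t,x))-V(x)=O(t^{d+1}),\qquad x\in\{x_0,x^-,x^+\}.
\]
At $x_0$ this follows from the choice of $p_a$. At the critical points $x^\pm$ the difference is $O(t^{2d-2})$, and $2d-2\ge d+1$. So the state is at rest for every $p_s$ supported on these three points.

For arbitrary leader paths and small $t$, \eqref{eq:response} and $\nabla^2V(x^-)\succ0$ give
\begin{align*}
V(X(t,x^-))-V(x^-)&\ge c\,t^{2d-2},\\
V(X(t,x^+))-V(x^+)&\ge-C\,t^{2d},
\end{align*}
with $c>0$. Thus $p_s=\theta\delta_{x^-}+(1-\theta)\delta_{x^+}$ has $R(0)=\varepsilon<\underline R(T)$ for small $T$. Now move a small mass from $x^+$ to $x_0$. The state becomes nondegenerate and $R(0)$ decreases strictly, while $\underline R(T)>\varepsilon$ persists.

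\emph{Case $d=2$: a reduced problem.}
Let
\[
Q=\operatorname{diag}\big(\theta\nabla^2V(x^-),\,(1-\theta)\nabla^2V(x^+)\big),
\]
which has signature $(2,2)$. Let $\cB\subset\mathbb R^4$ be the set associated with $(x^-,x^+)$ in Lemma~\ref{lem:response}. The function
\[
m(z)=\min_{b\in\cB}z^\top Qb
\]
is concave, and negative for $z\ne0$. Almost everywhere it is differentiable, with $\nabla m(z)=Qb_z$ for the minimizer $b_z$.

There is a differentiability point $z\ne0$ at which $\nabla m(z)$ is not a multiple of $Qz$. Otherwise, take such points converging to some $z_*\ne0$ with $z_*^\top Qz_*=0$. We would have $b_z=c_zz$ with $c_z$ bounded, and so $m(z)=c_zz^\top Qz\to0$. This contradicts $m(z_*)<0$.

The hyperplane $\{v:z^\top Qv=0\}$ contains a nonzero vector of the positive plane of $Q$. Hence $v^\top Qv>0$ on a nonempty open symmetric cone of this hyperplane. The linear form $\nabla m(z)\cdot v$ does not vanish identically on that cone. We can therefore choose $v$ with
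\[
z^\top Qv=0,\quad v^\top Qv=-m(z),\quad\nabla m(z)\cdot v>0 .
\]
For $b\in\cB$, put $Z_b=z+\tau v+\tau^2b/2$. Expanding gives
\[
Z_b^\top QZ_b-z^\top Qz\ge\tau^2\big[m(z+\tau v)-m(z)\big]-C\tau^4,
\]
which is positive for small $\tau>0$. Fix such a $\tau$, and then shorten $v$ slightly. We obtain $z^\top Qv=0$ and
\begin{gather}
0<v^\top Qv<-m(z),\label{eq:red1}\\
\min_{b\in\cB}Z_b^\top QZ_b>z^\top Qz .\label{eq:red2}
\end{gather}

\emph{Case $d=2$: realization.}
For small $\mu>0$, place $p_s$ on the two points $Y_\mu=(x^-,x^+)+\mu^2z$. Choose the weights $\theta_\mu$ and $1-\theta_\mu$ so that $R(0)=\varepsilon-\mu^5$; then $\theta_\mu\to\theta$. The function $V_\mu(y,y')=\theta_\mu V(y)+(1-\theta_\mu)V(y')$ satisfies
\[
\nabla V_\mu(Y_\mu)=\mu^2\big(Qz+o(1)\big)\ne0 .
\]
Let $v_\mu$ be the projection of $v$ onto the orthogonal complement of this gradient, so that $v_\mu\to v$.

Choose $f=O(\mu)$ so that the values of $w_f$ at the two points form the vector $\mu v_\mu$. This is possible in a fixed four-dimensional space on which evaluation at $(x^-,x^+)$ is invertible. Then $R_1=0$ and, uniformly in $p_a$,
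\[
R_2=\mu^2\big[v^\top Qv+z^\top Q\,b(p_a)+o(1)\big].
\]
By \eqref{eq:red1}, this is positive for $p_a=\lambda$ and negative for a measure attaining $m(z)$. A proper mixture of the two has full support and gives $R_2=0$. The resulting state is nondegenerate and at rest.

For any leader path, \eqref{eq:response} puts the two points at $(x^-,x^+)+\mu^2(Z_b+o(1))$ at time $T=\mu\tau$, for some $b\in\cB$. Hence, uniformly in the path,
\[
R(T)-R(0)=\tfrac12\mu^4\big[Z_b^\top QZ_b-z^\top Qz+o(1)\big].
\]
By \eqref{eq:red2}, $\underline R(T)>\varepsilon$ for small $\mu$. \qed
\end{pf}

\begin{rem}[Robustness]
Fix any gains. By Lemma~\ref{lem:structure} and \eqref{eq:coupling}, a whole $\cW$-neighborhood of a trap is certified and becomes unsafe under every control.
\end{rem}

\subsection{Tightened thresholds and other derivative tests}
One might try to exclude traps by tightening the threshold, or by replacing the $\psi_k$ with other functions of the same derivatives. When the actuated population is light, this also excludes the safe equilibria over almost the whole range of overlaps.

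\begin{thm}[Traps that resemble equilibria]\label{thm:twins}
Consider a chain with $d\ge2$ and fixed $M_1,\dots,M_{d-1}$, and let $\min V<r_0<\varepsilon<\max V$. There are $\bar M,T>0$ such that the following holds for each $M_0\in(0,\bar M]$ and all sufficiently small $D>0$. Every $r\in[r_0,\varepsilon]$ is the overlap of both
\begin{itemize}
\item[(i)] a regular equilibrium of \eqref{eq:model} with $u=0$, and
\item[(ii)] a regular state at rest with $\underline R(T)>\varepsilon$.
\end{itemize}
Consequently, if a test on $(\cH,\dots,\cH^{(d)})$ accepts only states that can be kept safe, it rejects every equilibrium with overlap at least $r_0$.
\end{thm}
\begin{pf}
(i) Let $F$ be a zero-mean trigonometric polynomial. By Lemma~\ref{lem:kernel}(a), there is another one, $f_0$, such that the recursion $f_j=-M_{j-1}W*(f_{j-1}\lambda)$ ends at $f_d=F$. For small $D$,
\[
p_0=(1+D^df_0)\lambda,\qquad p_j\propto e^{-M_{j-1}W*p_{j-1}/D}\lambda
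\]
defines a regular equilibrium. By induction,
\[
p_j=\big(1+D^{d-j}f_j+O(D^{d-j+1})\big)\lambda,\qquad j<d,
\]
in the uniform norm. Hence $p_d\to e^F\lambda/\langle e^F,\lambda\rangle$ as $D\to0$. Approximating large negative and positive multiples of $V-\langle V,\lambda\rangle$ gives two choices of $F$, with limiting overlaps below $r_0$ and above $\varepsilon$. For fixed small $D$, apply the intermediate value theorem on the segment joining them.

(ii) Let $x^+$ maximize $V$, and choose $x_0$ with $V(x_0)<r_0$ and $\nabla V(x_0)\ne0$. Take a smooth embedded unit-speed arc $\gamma:[0,S]\to\Omega\setminus\{x^+\}$ that starts at $x_0$, initially follows the level set of $V$, and ends in $\{V>\varepsilon\}$. Cutting off the arc-length coordinate of a tubular neighborhood gives a smooth $U$ that vanishes near $x^+$ and satisfies $\nabla U(\gamma)=\dot\gamma$.

A dense subspace is dense in every closed affine subspace of finite codimension. So we may replace $U$ by a $C^d$-close trigonometric polynomial with the same derivatives up to order $d$ at $x_0$ and $x^+$. Its gradient flow fixes $x^+$. The orbit of $x_0$ changes $V$ by $O(t^{d+1})$ near $t=0$, and lies in $\{V>\varepsilon\}$ at time $S$.

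For small $\mu>0$, Lemma~\ref{lem:kernel}(a) gives a positive density $p_{d-1}$ with $M_{d-1}g*p_{d-1}=\mu\nabla U$. Let $p_0=\dots=p_{d-2}=\lambda$, and let $p_d$ be the mixture of $\delta_{x_0}$ and $\delta_{x^+}$ with overlap $r$. For $D=0$ and $u=0$, only $p_d$ moves. The state is therefore nondegenerate and at rest. At time $T=S/\mu$ its overlap exceeds $\varepsilon$ by a margin independent of $r$ and $M_0$.

By \eqref{eq:coupling}, any other leader path changes $R(T)$ by at most $CM_0$. Thus $\underline R(T)>\varepsilon$ for small $M_0$. Lemma~\ref{lem:smoothing} and the compactness of $[r_0,\varepsilon]$ give (ii).

Finally, an equilibrium with overlap $r\in[r_0,\varepsilon]$ and the state in (ii) both have $(\cH,\dots,\cH^{(d)})=(\varepsilon-r,0,\dots,0)$. Equilibria with $r>\varepsilon$ are unsafe. \qed
\end{pf}

\section{A sharp threshold for the leader-follower model}
Let now $d=1$, and write $p_L$, $p_F$ and $M$ for $p_0$, $p_1$ and $M_0$. Let $\mathcal Z=\{\nabla V=0\}$. If the followers are distributed according to a measure $\nu$ on $\mathcal Z$, then $\dot R=D\langle\Delta V,\nu\rangle$ wherever the leaders are. This suggests the threshold
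\begin{equation}
\varepsilon_c=\max\big\{\langle V,\nu\rangle:\ \nu\in\cP,\ \nu(\mathcal Z)=1,\ \langle\Delta V,\nu\rangle\ge0\big\}.
\label{eq:critical}
\end{equation}
The set is nonempty because $\Delta V\ge0$ at a minimum of $V$. The value $\varepsilon_c$ does not depend on $M$, $D$ or $g$.

States with $\cH=0$ and $\dot R>0$ are not certified, so their existence alone does not make gains unsound. To obtain a trap, we add a small group of followers at a noncritical point. The leaders can offset diffusion by pushing this group downhill. To do so they must stay close to it, and from there they displace the other followers in a way that increases the overlap.

\begin{thm}[Critical threshold]\label{thm:threshold}
Consider the leader-follower model with any $M>0$.
\begin{itemize}
\item[(i)] If $\varepsilon>\varepsilon_c$, there is $D_0>0$ such that, for all $D\in(0,D_0]$ and $\eta\in(0,1]$, some linear gains are sound. Moreover, from every regular state, an admissible control satisfies \eqref{eq:barrier} for all time.
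\item[(ii)] Assume that $L_r\le\Lambda$ and that $\Delta V>0$ at some point of $\mathcal Z$. If $\min V<\varepsilon<\varepsilon_c$, there are $D_0,\eta_0>0$ such that a trap exists for all $D\in(0,D_0]$ and $\eta\in(0,\eta_0]$. Hence no gains are sound.
\end{itemize}
\end{thm}
\begin{pf}
(i) The convex hull of $\{(V(x),\Delta V(x)):x\in\mathcal Z\}$ is compact and disjoint from $[\varepsilon,\infty)\times[0,\infty)$. Strict separation gives $a_1,a_2\ge0$ with $a_1(V-\varepsilon)+a_2\Delta V<0$ on $\mathcal Z$. After a small perturbation both are positive. Put $\beta=a_1/a_2$ and $\alpha_0(r)=\beta Dr$. Then $\psi_1=\langle F_{p_L},p_F\rangle$, where
\[
F_q=-M(g*q)\cdot\nabla V+D\big[\beta(\varepsilon-V)-\Delta V\big].
\]
The bracket is positive on a neighborhood of $\mathcal Z$. For the density $p^\star$ of Lemma~\ref{lem:kernel}(b), the first term is $Mc_\star|\nabla V|^2$, which is bounded away from zero outside that neighborhood. So $\min F_{p^\star}>0$ for small $D$, independently of $\eta$.

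We steer the leaders exponentially to $p^\star$, as in \citet{maffettone}. Let $u=\nabla\chi/p_L$ with $\Delta\chi=K(p_L-p^\star)$, so that $\partial_tp_L=K(p^\star-p_L)$. This control is admissible because $p_L(t)$ is a convex combination of two smooth positive densities. Since $F_q$ is affine in $q$,
\begin{align*}
\dot\psi_1+K\psi_1={}&K\langle F_{p^\star},p_F\rangle\\
&+\big\langle D\Delta F_{p_L}+M(g*p_L)\cdot\nabla F_{p_L},\,p_F\big\rangle .
\end{align*}
The last term is bounded independently of the state and of $K$. For large $K$, \eqref{eq:barrier} therefore holds for all time with $\alpha_1(r)=Kr$.

(ii) \emph{Step 1: the bulk of the followers.}
By Carath\'eodory's theorem, \eqref{eq:critical} has a finitely supported maximizer. Mix it with a small mass at a critical point where $\Delta V>0$. This gives $\nu^+$ with $\langle V,\nu^+\rangle>\varepsilon$ and $\langle\Delta V,\nu^+\rangle>0$. Let $x^-$ minimize $V$. A proper mixture $\nu=\sum_{i=1}^n\theta_i\delta_{x_i}$ of $\nu^+$ and $\delta_{x^-}$ satisfies
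\[
\langle V,\nu\rangle=\varepsilon,\qquad\ell:=\langle\Delta V,\nu\rangle>0 .
\]
Write $H_i=\nabla^2V(x_i)$.

\emph{Step 2: the position of the small group.}
Let $g_0$ be the kernel with $\eta=0$. As $\eta\to0$, $g\to g_0$ in $C^1$ on compact sets avoiding the origin. Near the origin, $g_0(x)=x/|x|+O(|x|)$. The symmetries of the square give $\int g_0g_0^\top\dd\lambda=c_0I$ with $c_0>0$. Consequently,
\[
E(y)=M^2\sum_i\theta_i\,g_0(x_i-y)^\top H_i\,g_0(x_i-y)
\]
has mean $M^2c_0\ell>0$. The set $\mathcal Z$ has measure zero by analyticity, so $E_0:=E(x_0)>0$ for some $x_0\notin\mathcal Z$. Put $h=\nabla V(x_0)$ and $b_i=Mg_0(x_i-x_0)$.

Choose $\omega>0$ such that
\begin{equation}
\max_i|\beta_i-b_i|\le\omega\ \Longrightarrow\ \sum_i\theta_i\beta_i^\top H_i\beta_i\ge E_0/2 .
\label{eq:curvature}
\end{equation}
Then choose $\eta_0$ and a closed ball $U$ of radius $\varrho$ about $x_0$, containing none of $x_1,\dots,x_n$, such that
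\[
|Mg(x_i-y)-b_i|\le\omega\qquad(y\in U,\ \eta\le\eta_0).
\]
For such $y$ and $\eta$, and all $x$, we also have $|g(x-y)-g(x_i-y)|\le C|x-x_i|$. Indeed, $g(\cdot-y)$ is uniformly Lipschitz near $x_i$, and $|g|\le1$ everywhere.

Let $\tau,\kappa\in(0,1)$, to be fixed below. Set $T=\tau D$, $\mu=(1+\kappa)\ell/(M|h|)$ and
\[
p_F=(1-\mu D)\nu_D+\mu D\,\delta_{x_0}.
\]
Here $\nu_D$ is the mixture of $\nu^+$ and $\delta_{x^-}$ for which $R(0)=\varepsilon-D^3$. Its weights are $\theta_i+O(D)$.

\emph{Step 3: every leader path fails.}
In this step, constants are independent of $\tau$, $\kappa$, $\eta$, $D$ and the path. Let
\[
\zeta=\frac1T\int_0^Tp_L(t)(\Omega\setminus U)\dd t
\]
be the average fraction of leaders outside $U$. For $i=0,\dots,n$, let $X_i$ solve $\mathrm dX=M(g*p_L(t))(X)\dd t+\sqrt{2D}\dd B$ from $x_i$, where $B$ is a planar Brownian motion. The drift is bounded by $M$, so $\mathbb E|X_i(t)-x_i|^3\le CD^3$ for $t\le T$.

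For the small group, Lemma~\ref{lem:kernel}(c) gives
\[
|(g*p_L)(x)|\le1-c_1\,p_L(\Omega\setminus U)+C|x-x_0|,
\]
where $c_1=\varrho/(30\Lambda)$. By It\^o's formula,
\begin{equation}
\mathbb EV(X_0(T))-V(x_0)\ge-M|h|T(1-c_1\zeta)-CD^2 .
\label{eq:group}
\end{equation}

For $i\ge1$, write
\[
X_i(T)-x_i=T\beta_i+\sqrt{2D}\,B_T+T\xi_i,
\]
where
\[
\beta_i=\zeta b_i+\frac1T\int_0^T\!\!\int_UMg(x_i-y)\,p_L(t)(\mathrm dy)\dd t .
\]
The vector $\beta_i$ is deterministic and lies within $\omega$ of $b_i$. The remainder satisfies
\[
|\xi_i|\le2M\zeta+\frac CT\int_0^T|X_i(t)-x_i|\dd t,
\]
so $(\mathbb E|\xi_i|^2)^{1/2}\le C(\zeta+D)$. Expand $V$ to second order at the critical point $x_i$, and bound the terms containing $\xi_i$ by the Cauchy-Schwarz inequality. This gives
\begin{multline}
\mathbb EV(X_i(T))-V(x_i)\ge DT\Delta V(x_i)+\tfrac12T^2\beta_i^\top H_i\beta_i\\
-CD^2\tau^{3/2}\zeta-CD^3 .
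\label{eq:bulk}
\end{multline}

Now sum \eqref{eq:group} and \eqref{eq:bulk} with the weights of $p_F$, and use \eqref{eq:curvature}. Diffusion contributes $\ell\tau D^2$, and the leading term of \eqref{eq:group} contributes $-(1+\kappa)\ell\tau D^2$. We are left with
\[
\frac{R(T)-R(0)}{D^2}\ge\frac{E_0\tau^2}4-\kappa\ell\tau+\tau\zeta\,(c_1\ell-C\sqrt\tau)-CD .
\]
Fix $\tau$ so small that $C\sqrt\tau\le c_1\ell$ and $\kappa:=E_0\tau/(8\ell)<1$. The right-hand side is then at least $E_0\tau^2/8-CD$. Hence $\underline R(T)>\varepsilon$ for small $D$, uniformly in $\eta\le\eta_0$.

\emph{Step 4: the initial leader density.}
At time zero,
\[
\dot R=D\ell\Big[1+(1+\kappa)\frac h{|h|}\cdot(g*p_L)(x_0)\Big]+O(D^2).
\]
The bracket equals $1$ for $p_L=\lambda$. For $p_L=\delta_{x_0+rh}$ and $\eta=0$, it tends to $-\kappa$ as $r\downarrow0$. Fix a small $r$ and reduce $\eta_0$, so that the bracket is below $-\kappa/2$ for all $\eta\le\eta_0$. For small $D$, a proper mixture of these two leader measures then gives $\dot R=0$. The state is nondegenerate and at rest, and Lemma~\ref{lem:smoothing} with $\bar D=D$ turns it into a trap. \qed
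\end{pf}

Unlike the traps of Theorem~\ref{thm:deep}, those at $d=1$ must approach the safety boundary as $D\to0$.

\begin{prop}[Sufficient margin at distance one]\label{prop:margin}
For the leader-follower model there is $C$ such that, for every $D\in(0,1/2]$ and every regular state, some admissible control gives
\[
R(t)\le R(0)+CD\log(1/D)\qquad\text{for all }t\ge0 .
\]
\end{prop}
\begin{pf}
Interpolate linearly from $p_L(0)$ to $p^\star$ during $[0,D]$, and then set $u=0$. As in the proof of Theorem~\ref{thm:threshold}(i), this control is admissible. On $[0,D]$ the overlap changes by at most $CD$.

Let $\operatorname{Ent}$ denote entropy relative to $\lambda$. By Girsanov's theorem, the entropy of $p_F(D)$ relative to the solution without drift is at most $M^2\|g\|_\infty^2/4$. The density of the latter is at most $C/D^2$. Hence $\operatorname{Ent}(p_F(D))\le C\log(1/D)$.

For $t\ge D$ the drift is $-Mc_\star\nabla V$, so the free energy $Mc_\star R+D\operatorname{Ent}(p_F)$ does not increase \citep{jko}. Since $\operatorname{Ent}\ge0$, the claim follows. \qed
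\end{pf}

\section{Examples}
We take $\Lambda=L_r=\pi$, as in the simulations of \citet{source}.

\emph{A smooth hazard.}
Let $\rho_O\propto2+\cos x_1+\cos x_2$ and $\bar V=\langle V,\lambda\rangle$. All the assumptions on $V$ made above hold, and $\Delta V=\bar V-V$. Therefore $\varepsilon_c=\bar V$. In the limit of small $D$ and $\eta$, the second-order barrier is sound only at thresholds that uniformly spread followers already meet, however large the leader mass is.

This example also shows that Theorem~\ref{thm:deep} needs some restriction on $D$. On any graph, $\dot R\le D(\bar V-R)+C$. If $\varepsilon>\bar V$ and $D$ is large, the safe set is invariant under every control.

\emph{A narrow passage.}
Let $\sigma=0.15$, and let $\rho_O$ be the uniform probability density on five disks of radius $0.5$, centered at $(\pm(\pi-0.625),0)$, $(0,\pm2)$ and $(\pi,\pi)$. This layout obeys the size and spacing rules of \citet{source}. It is invariant under $x\mapsto-x$, so the midpoint $x_*=(\pi,0)$ of the narrowest gap is a critical point of $V$.

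We check that $\Delta V(x_*)>0$. A ray from $x_*$ crosses a periodic copy of a disk at distances $r_1<r_2$ with
\[
r_1r_2\ge0.625^2-0.5^2>2\sigma^2 .
\]
In polar coordinates, this segment contributes a positive multiple of $\Phi(r_1)-\Phi(r_2)$ to $\Delta V(x_*)$, where $\Phi(r)=r^2e^{-r^2/(2\sigma^2)}$. With $w=\log(r_2/r_1)$,
\[
\log\frac{\Phi(r_1)}{\Phi(r_2)}=\frac{r_1r_2}{\sigma^2}\sinh w-2w>0 .
\]
Thus $\Delta V(x_*)>0$ and $\varepsilon_c\ge V(x_*)$. The two nearest disks contain the squares $x_*\pm([\sigma,3\sigma]\times[-\sigma,\sigma])$. Integrating the Gaussian over them gives
\[
\varepsilon_c\ge2\cdot\frac4{5\pi}\cdot2\pi\sigma^2\cdot0.157\cdot0.682>0.007 .
\]
On the other hand, $\min V\le V(0)<e^{-50}$. The threshold $\varepsilon=0.001$ used by \citet{source} thus lies in the range of Theorem~\ref{thm:threshold}(ii), more than seven times below $\varepsilon_c$. We have not estimated $D_0$ and $\eta_0$, and make no claim about the particular runs reported there.

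\section{Conclusion}
We examined whether the states certified by higher-order mean-field barriers can be kept safe under indirect actuation and weak diffusion. Under the stated assumptions, the answer depends on the graph distance. At distance one, sound gains exist above the explicit threshold \eqref{eq:critical} and do not exist below it, while a margin of order $D\log(1/D)$ always permits safe control. At larger distances, every nontrivial threshold admits traps whose margin does not vanish with $D$. On chains, all this occurs although the barrier inequality is solvable at every instant.

Certificates for these systems must therefore either reject some safe equilibria or use more information about the densities than $\cH,\dots,\cH^{(d)}$. The borderline case $\varepsilon=\varepsilon_c$, protected populations that exert forces, and the effect of a leader safety constraint on the critical threshold remain open.

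\end{document}
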